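# Variable metric algorithms with step lengths prescribed in advance

Claude

*Autonomous unpublished manuscript*

Variable metric algorithms are studied in which there is no linear search, no function value is calculated, and the step lengths are chosen before the calculation starts. The objective function is assumed to be uniformly convex with a Lipschitz gradient, and $K$ denotes the ratio of the bounds on its curvature. It is proved that the unmodified BFGS method, with any constant step length not exceeding $1/(32K^3)$, converges R-linearly from every starting point and every positive definite initial matrix. One sequence of step lengths, independent of the problem, is given with which BFGS converges on all such functions, and does so R-superlinearly if the hessian is Hölder continuous at the solution. With the step lengths $1/(k+1)$, every choice of formulae from Fletcher's convex class converges, including the DFP formula. The proofs rest on an inequality which limits the growth of the approximating matrix in terms of the squares of the step lengths.

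## 1. Motivation

Let $F(x)$ be a function of $n$ variables with gradient $g(x)$. A variable metric algorithm keeps a positive definite matrix $H$, with inverse $\Gamma$, and moves from $x$ to $x_+=x+\delta$, where

$$\delta=-\lambda Hg,\qquad \lambda>0. \tag{1}$$

The subscript $+$ marks the next iteration. With $\gamma=g_+-g$, $a=\gamma^TH\gamma$ and $b=\delta^T\gamma$, the matrix is replaced by

$$H_+=H+\frac{\delta\delta^T}{b}-\frac{H\gamma\gamma^TH}{a}+\phi\,a\left(\frac{\delta}{b}-\frac{H\gamma}{a}\right)\left(\frac{\delta}{b}-\frac{H\gamma}{a}\right)^T. \tag{2}$$

The values $0\le\phi\le1$ give the convex class of Fletcher (1970). Its ends are now known as the DFP formula ($\phi=0$) and the BFGS formula ($\phi=1$).

Fletcher asked whether the linear search for $\lambda$ could be given up. He showed that on a quadratic function every member of the class moves the eigenvalues of $H$ towards those of the inverse hessian, whatever steps are taken. His algorithm still tested $F$ at each trial point and shortened the step when necessary, and its convergence on non-quadratic functions was left open. He also warned that the BFGS formula might make $H$ unbounded.

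The global theory which followed keeps a test of this kind. Powell (1976) proved convergence of BFGS on convex functions under the Wolfe conditions. Byrd, Nocedal and Yuan (1987) extended this to formulae bounded away from DFP, and Byrd and Nocedal (1989) treated backtracking. Explicit rates are given by Jin, Jiang and Mokhtari (2024) and by Ding *et al.* (2026). On the other hand, Liu *et al.* (2026) show that DFP with Wolfe steps can fail on a uniformly convex function.

Less is known when the test is removed. For unit steps there are local theorems (Broyden, Dennis and Moré, 1973; Rodomanov and Nesterov, 2021) and results for quadratics (Powell, 1986). Gao and Goldfarb (2019), Yu, Gao and Luo (2025) and Agafonov *et al.* (2025) avoid a search by calculating $\lambda$ from the current direction, together with curvature information or constants of the problem. Prescribed step lengths are usual in stochastic methods, but there the formula is regularised, or its memory is limited, so that $H$ is bounded by construction (Mokhtari and Ribeiro, 2014; Byrd *et al.*, 2016).

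The most basic question therefore seems to have remained open. Steepest descent converges on a uniformly convex function with a Lipschitz gradient if the step length is a small enough constant. So does Newton's method (see Karimireddy, Stich and Jaggi, 2018). Is the same true of the unmodified BFGS method? This paper shows that it is.

It is assumed throughout that $F$ is differentiable and that, for some positive definite matrix $A$ and some $K\ge1$,

$$F(x)-\tfrac12x^TAx\quad\text{and}\quad \tfrac12Kx^TAx-F(x)\quad\text{are convex on }\mathbb R^n. \tag{3}$$

When the hessian $G(x)$ exists, this says that $A\preceq G(x)\preceq KA$. Every uniformly convex function with a Lipschitz gradient satisfies (3), with $K$ equal to its condition number. However $K$ can be much smaller than this, and it is 1 for every positive definite quadratic.

The minimiser is denoted by $\hat x$, and $f=F(x)-F(\hat x)$. The iteration is invariant under linear changes of variables, so $A=I$ is assumed unless $A$ is displayed. Sections 2 to 5 describe the results, and the proofs are collected in Section 6.

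## 2. A bound on the approximating matrix

With a prescribed $\lambda$, the danger is that $H$ becomes large and one step undoes all earlier progress. The usual trace and determinant recurrences show that most iterations are good ones. This is enough when a search makes the others harmless. Without a search it is not enough, because the gain on a good iteration is only of order $\lambda$, while the loss on a bad one need not be small.

The remedy is to separate from $H$ the part which determines the current step. Let

$$c=\delta^T\Gamma\delta,\qquad r=\frac bc,\qquad S=H-\frac{\delta\delta^T}{c}=H-\frac{Hgg^TH}{g^THg}. \tag{4}$$

Thus $r$ is the ratio of true to estimated curvature along the step. The matrix $S$ is positive semi-definite, and it represents the inverse of the restriction of $\Gamma$ to the tangent plane of the contour through $x$. Lemma 1 shows that every member of the convex class satisfies

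$$S_+\preceq S+\lambda^2r\,(H-S). \tag{5}$$

The important feature is the factor $\lambda^2$. The formula (2) depends only on the direction of the step, so $H$ itself may change greatly however small $\lambda$ is. Nevertheless any increase in $S$ is of second order in $\lambda$, whereas the reduction in $F$ is of first order.

To exploit this, and to deal with iterations on which $r$ is large, define

$$\Pi=\det(I+KH),\qquad P=\det(I+KS),\qquad \Psi=\max(\Pi,\,2KP). \tag{6}$$

Lemma 2 shows that $\Psi$ increases by a factor of at most $1+8K^2\lambda^2$ on any iteration, and that it falls sharply when $r$ is large.

One consequence is an answer to Fletcher's warning (Theorem 1). Under (3), if $\sum\lambda_k^2$ is finite, the matrices $H_k$ are bounded for every choice of $\phi_k$ in $[0,1]$. No continuity of the hessian is required.

The use of determinants here descends from Powell (1976) and Byrd and Nocedal (1989). The inequality (5) and the measure $\Psi$ are believed to be new.

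## 3. A fixed step length

The function values need not decrease, so progress is measured by $f\Psi^2$. When a step overshoots badly, $f$ can increase by a factor of order $r^2$. However $\Psi^2$ then decreases by a factor of the same order, so the overshoot is paid for by an improvement in the matrix.

This leads to the main result, Theorem 2. Under (3), the BFGS method with a constant $\lambda\le1/(32K^3)$ satisfies

$$f_N\le C_0\,f_0\,e^{-\lambda N/(2K)}$$

for every $x_0$ and every positive definite $H_0$. The permitted step length and the rate depend only on $K$. The number of variables and the quality of $H_0$ enter only through the explicit constant $C_0$.

If $K$ is unknown, any non-increasing sequence in $(0,1]$ with $\lambda_k\to0$ and $\sum\lambda_k=\infty$ gives convergence. If the hessian is Hölder continuous at $\hat x$, the asymptotic convergence factor with a constant $\lambda\le1/(32K^3)$ is exactly $1-\lambda$, as it is for Newton's method with the same step length (Theorem 5).

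Some restriction on $\lambda$ is necessary. Theorem 3 shows that for $K\ge6$ the iteration can cycle whenever $2/(K-4)\le\lambda\le1$. The largest uniformly safe range of step lengths therefore has a size between orders $K^{-3}$ and $K^{-1}$. Its exact order is not determined here.

## 4. The convex class

The estimates of Section 2 hold throughout the convex class. The only special property of BFGS used in Theorem 2 is that each iteration subtracts $g^Tg/g^THg$ from the trace of $\Gamma$, and adds at most $K$. This prevents the directions from being poor too often. The DFP formula has no such term, which is the source of its tendency to singularity.

It turns out that this term is not needed if the step lengths decrease at the right speed. Theorem 4 shows that, under (3), the choice

$$\lambda_k=1/(k+1)$$

gives convergence for an arbitrary sequence $\phi_k\in[0,1]$. This includes DFP. It also includes Fletcher's strategy of using BFGS when $b\ge a$ and DFP otherwise. Thus DFP, which can fail with Wolfe steps, cannot fail on these functions with this sequence of steps. Whether formulae other than BFGS always converge with a small constant step length is not settled here.

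## 5. An algorithm

Short steps alone sacrifice superlinear convergence, but it can be recovered without introducing any test. Theorem 2 allows occasional steps with any $\lambda\le1$, each of which costs at most a fixed factor in the error bound. Near the solution, on the other hand, a unit step gains a factor which tends to zero. Unit steps can therefore be made rare enough to be safe, and yet frequent enough to decide the final rate.

For $k\ge2$ let $j=j(k)$ be the integer such that $2^{j^3}\le k<2^{(j+1)^3}$, and let $j(0)=j(1)=1$. The algorithm is (1) and (2) with $\phi=1$ and

$$\lambda_k=\begin{cases}1&\text{if }j^2\text{ divides }k,\\ 1/j&\text{otherwise.}\end{cases} \tag{7}$$

It evaluates one gradient on each iteration, never evaluates $F$, never rejects a step, and uses no constant of the problem. Theorem 5 shows that it converges on every function satisfying (3), from every $x_0$ and every positive definite $H_0$. The convergence is R-superlinear if the hessian is Hölder continuous at $\hat x$.

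The sequence (7) was chosen to make the proof short. The theorem is asymptotic, and no claim is made that (7) is efficient in practice. What it establishes is that, for this class of functions, neither the global nor the superlinear convergence of BFGS depends on adapting the step lengths to the problem.

## 6. Some theorems

Condition (3) is assumed, with $A=I$, and $|\cdot|$ is the Euclidean norm. The point $x_0$ and the positive definite matrix $H_0$ are arbitrary. If some $g_k$ vanishes the iteration stops at $\hat x$, so this case is ignored. The following inequalities are standard (Nesterov, 2004, Section 2.1):

$$|\delta|^2\le b\le K|\delta|^2,\qquad |\gamma|^2\le Kb,\qquad |x-\hat x|^2\le 2f\le|g|^2\le2Kf. \tag{8}$$

In addition to (4), define

$$\rho=\frac{g^THg}{|g|^2}=\frac{c}{|\Gamma\delta|^2},\qquad h=\frac{|\delta|^2}{c}=\frac{|Hg|^2}{g^THg}.$$

Then $\delta^Tg=-c/\lambda$ and $c=\lambda^2\rho|g|^2$. The Cauchy–Schwarz inequality and (8) give

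$$\rho\le h\le r\le Kh\le K\|H\|. \tag{9}$$

Some known properties of (2) are also needed (see Fletcher, 1970). Since $b>0$, the matrix $H_+$ is positive definite for $\phi\in[0,1]$. It satisfies $H_+\gamma=\delta$ and increases with $\phi$. Hence $\Gamma_+$ lies between the matrices

$$\Gamma_{\rm BFGS}=\Gamma-\frac{\Gamma\delta\delta^T\Gamma}{c}+\frac{\gamma\gamma^T}{b},\qquad \Gamma_{\rm DFP}=\Big(I-\frac{\gamma\delta^T}{b}\Big)\Gamma\Big(I-\frac{\delta\gamma^T}{b}\Big)+\frac{\gamma\gamma^T}{b}, \tag{10}$$

the first being the smaller. Moreover

$$\det\Gamma_{\rm BFGS}=r\det\Gamma,\qquad \operatorname{tr}\Gamma_{\rm BFGS}=\operatorname{tr}\Gamma-\frac1\rho+\frac{|\gamma|^2}{b}. \tag{11}$$

**Lemma 1:** *For every $\lambda>0$ and $\phi\in[0,1]$, the inequality (5) holds.*

**Proof:** For any vector $v$,

$$v^TSv=\min_t\,(v-tg)^TH(v-tg).$$

The minimum occurs at $t=\delta^Tv/\delta^Tg$. Fix this $t$ and put $w=v-tg$, so that $\delta^Tw=0$ and $w^THw=v^TSv$. From (2),

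$$w^TH_+w=w^THw-(1-\phi)\frac{(w^TH\gamma)^2}{a}\le v^TSv. \tag{12}$$

Now $v-tg_+=w-t\gamma$, and $w^TH_+\gamma=w^T\delta=0$. The same characterisation of $S_+$ therefore gives

$$v^TS_+v\le(w-t\gamma)^TH_+(w-t\gamma)\le v^TSv+t^2b.$$

Finally $t^2b=\lambda^2r(\delta^Tv)^2/c=\lambda^2r\,v^T(H-S)v$. ∎

**Lemma 2:** *For every $\lambda>0$ and $\phi\in[0,1]$,*

$$\frac{\Psi_+}{\Psi}\le\min\Big(1+2K\lambda^2r,\ \frac{4K}{r}\Big)\le1+8K^2\lambda^2. \tag{13}$$

**Proof:** The matrix $H-S=\delta\delta^T/c$ has rank one, so $\det(I+KS+tK(H-S))$ is an affine function of $t$. It equals $P$ at $t=0$ and $\Pi$ at $t=1$. Lemma 1 therefore gives

$$P_+\le P+\lambda^2r(\Pi-P). \tag{14}$$

Also

$$P\le\Pi=P\Big(1+\frac Kc\,\delta^T(I+KS)^{-1}\delta\Big)\le(1+Kh)P. \tag{15}$$

To bound $\Pi_+$ it is enough to take $\phi=1$, since $H_+$ increases with $\phi$. Write $\Pi=\det(\Gamma+KI)/\det\Gamma$, and let $\Gamma'=\Gamma-\Gamma\delta\delta^T\Gamma/c\succeq0$. By the Cauchy–Schwarz inequality,

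$$\frac{\det(\Gamma'+KI)}{\det(\Gamma+KI)}=1-\frac{(\Gamma\delta)^T(\Gamma+KI)^{-1}\Gamma\delta}{c}\le1-\frac{c}{c+K|\delta|^2}=\frac{Kh}{1+Kh}.$$

Adding $\gamma\gamma^T/b$ to $\Gamma'+KI$ multiplies its determinant by at most $1+|\gamma|^2/(Kb)\le2$. With (11), this shows that

$$\Pi_+\le\frac2r\,\frac{Kh}{1+Kh}\,\Pi .$$

Using $h\le r$ and (15), it follows that

$$\Pi_+\le2KP\qquad\text{and}\qquad\Pi_+\le2\Pi/r. \tag{16}$$

The first of these gives $\Pi_+\le\Psi$, while (14) gives $2KP_+\le(1+2K\lambda^2r)\Psi$. The second gives $\Psi_+\le2K\Pi_+\le4K\Psi/r$. This proves the first inequality in (13). The last follows by considering $r\le4K$ and $r>4K$ separately. ∎

**Theorem 1:** *Under (3), for any $\lambda_k>0$ and any $\phi_k\in[0,1]$,*

$$1+K\|H_N\|\le2K\det(I+KH_0)\exp\Big(8K^2\sum_{k<N}\lambda_k^2\Big).$$

**Proof:** Apply Lemma 2 repeatedly, noting that $1+K\|H\|\le\Pi\le\Psi\le2K\Pi$. ∎

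**Lemma 3:** *If $\lambda r\le\frac12$ then $f_+\le(1-\lambda\rho)f$. If $\lambda r>\frac12$ then $f_+\le6K\lambda^2r^2f$.*

**Proof:** By convexity,

$$f_+\le f+\delta^Tg_+=f-\lambda\rho|g|^2(1-\lambda r).$$

The first statement follows from $|g|^2\ge2f$. In the second case, $\rho\le r$ and $|g|^2\le2Kf$ give $f_+\le(1+2K\lambda^2r^2)f$, and $1<4\lambda^2r^2\le4K\lambda^2r^2$. ∎

**Theorem 2:** *Let (3) hold and let the BFGS formula be used. Let $\beta_0\ge\beta_1\ge\dots>0$, with $\beta_0\le1/(32K^3)$. Let $\lambda_k\in(0,1]$, and let $J_N$ be the number of indices $k<N$ for which $\lambda_k\ne\beta_k$. Then*

$$f_N\le C_0\,f_0\,(4K)^{4J_N}\exp\Big(-\frac1{2K}\sum_{k<N}\beta_k\Big), \tag{17}$$

*where*

$$C_0=\det(I+KAH_0)^2\exp\big(\beta_0\operatorname{tr}(A^{-1}\Gamma_0)/K^2\big).$$

*In particular,*

(i) *if $\lambda_k=\lambda\le1/(32K^3)$ for all $k$, then $f_N\le C_0f_0e^{-\lambda N/(2K)}$, with $\beta_0=\lambda$;*

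(ii) *if $\lambda_k$ is non-increasing, $\lambda_k\to0$ and $\sum\lambda_k=\infty$, then $x_k\to\hat x$.*

**Proof:** Put $V=f\Psi^2$ and $T=\operatorname{tr}\Gamma$. Lemmas 2 and 3 give

$$\frac{V_+}{V}\le\begin{cases}e^{-\lambda\rho}\,(1+8K^2\lambda^2)^2&\text{if }\lambda r\le\frac12,\\[2pt] 6K\lambda^2r^2\,(4K/r)^2=96K^3\lambda^2&\text{if }\lambda r>\frac12.\end{cases} \tag{18}$$

From (8) and (11),

$$0<1/\rho\le T-T_++K. \tag{19}$$

Consider first an iteration on which $\lambda=\beta\le1/(32K^3)$. It will be shown that

$$\log\frac{V_+}{V}\le-\frac{3\beta}{2K}+\frac{\beta}{K^2\rho}. \tag{20}$$

In the first case of (18), the logarithm is at most $-\beta\rho+16K^2\beta^2\le-\beta\rho+\beta/(2K)$. Then (20) follows from $\rho+1/(K^2\rho)\ge2/K$. In the second case the ratio is at most $96/1024<e^{-2}$, which also implies (20). Substituting (19) into (20) gives

$$\log\frac{V_+}{V}\le-\frac{\beta}{2K}+\frac{\beta}{K^2}(T-T_+). \tag{21}$$

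On any other iteration $\lambda\le1$, so (18) gives $V_+/V\le96K^4$. By (19), the right-hand side of (21) is always at least $-3\beta/(2K)\ge-3/64$. Since $96e^{3/64}<256$, the inequality (21) holds on such an iteration if $4\log(4K)$ is added on the right.

Now sum over $k<N$. The $\beta_k$ are non-increasing and the $T_k$ are positive, so

$$\sum_{k<N}\beta_k(T_k-T_{k+1})\le\beta_0T_0.$$

Also $\Psi_N\ge2K$ and $\Psi_0\le2K\Pi_0$. This proves (17) when $A=I$. The stated form of $C_0$ is obtained on returning to the original variables.

Statement (i) is the case $J_N=0$. For (ii), take $\beta_k=\min(\lambda_k,1/(32K^3))$, so that $J_N$ is bounded. ∎

The next example adapts to general $\lambda$ a known four-cycle of the secant method (compare Mai and Johansson, 2020).

**Theorem 3:** *For each $\lambda\in(0,1]$ there is a function of one variable, satisfying (3) with $K<4+2/\lambda$, and a start $(x_0,H_0)$, from which the iteration with constant step length $\lambda$ cycles for every choice of $\phi_k$.*

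**Proof:** In one variable all the formulae give $H_+=\delta/\gamma$. Let $K=(2+z)/\lambda$, where $z>0$ is to be chosen. Let $g$ be odd, with $g(x)=Kx$ on $[0,1]$ and $g(x)=K-1+x$ for $x\ge1$.

Start from $x_0=1$ and $H_0=1$. Then $x_1=-(1+z)$ and $H_1=(2+z)/(2K+z)$. The next point is $x_2=-1$ provided that

$$z=\lambda(2+z)\frac{K+z}{2K+z}. \tag{22}$$

At $z=0$ the right-hand side is the larger. At $z=4\lambda$ the fraction equals $(2+4\lambda+4\lambda^2)/(4+8\lambda+4\lambda^2)\le5/8$, so the right-hand side is at most $15\lambda/4$ and is the smaller. Hence (22) has a root in $(0,4\lambda)$, for which $K<4+2/\lambda$.

Then $x_2=-1$ and $H_2=1$, and by symmetry the iteration has period four. ∎

**Theorem 4:** *Let (3) hold, let $\lambda_k=1/(k+1)$, and let $\phi_k\in[0,1]$ be arbitrary. Then $x_k\to\hat x$.*

**Proof:** The letter $C$ denotes positive constants which may depend on the run, but not on $k$ or $N$.

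By Theorem 1, $\|H_k\|\le M$ for some $M$. Define $\eta=\gamma^TS\gamma/b\ge0$. By (8) and (9), both $r$ and $\eta$ are at most $KM$. Hence, after finitely many iterations,

$$\tau=1-\lambda r\in[\tfrac12,1],$$

and only these later iterations are considered. Lemma 3 gives $f_+\le(1-\lambda\rho)f$. Thus the gradients are bounded, and it is sufficient to prove that $\sum\lambda_k\rho_k=\infty$.

*(a) A lower bound on $r$.*Put $u=\gamma+\lambda rg$. This is the vector $w$ of Lemma 1 when $v=\gamma$, so $\delta^Tu=0$ and $u^THu=b\eta$. By (12), $u^TH_+u\le b\eta$, with equality if $\phi=1$. Since $\lambda rg_+=u-\tau\gamma$,

$$\lambda r\,\delta^Tg_+=-\tau b,\qquad(\lambda r)^2g_+^TH_+g_+\le b(\eta+\tau^2), \tag{23}$$

again with equality if $\phi=1$. Now $\delta^Tg_+=\gamma^TH_+g_+$, and therefore

$$r_+\ge h_+\ge\frac{(\delta^Tg_+)^2}{|\gamma|^2\,g_+^TH_+g_+}\ge\frac{\tau^2}{K(\eta+\tau^2)}\ge\frac1{K(1+4KM)}.$$

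Thus $1/r_k\le C$.

*(b) The growth of $T=\operatorname{tr}\Gamma$.*

Note that $r\Gamma\delta=\gamma-u$ and $|u|^2\le T\,u^THu=Tb\eta$. Hence

$$\frac1\rho=\frac{|\gamma-u|^2}{rb}\le\frac{2(K+T\eta)}{r}\le C(1+T\eta). \tag{24}$$

From $\Gamma_+\preceq\Gamma_{\rm DFP}$ and (8),

$$T_+\le T-\frac{2\gamma^T\Gamma\delta}{b}+\Big(1+\frac1r\Big)\frac{|\gamma|^2}{b}\le T+2\sqrt{\frac K{r\rho}}+K\Big(1+\frac1r\Big).$$

By (24) this gives $T_+\le(\sqrt T+C\sqrt\eta)^2+C$. Apply this repeatedly, using $\sqrt{(p+q)^2+C}\le\sqrt{p^2+C}+q$ for $p,q\ge0$. The result is

$$\sqrt{T_N}\le C\sqrt N+C\sum_{k<N}\sqrt{\eta_k}.$$

With $E_N=\sum_{k<N}\eta_k$, the Cauchy–Schwarz inequality then gives

$$T_N\le CN(1+E_N). \tag{25}$$

In particular $T_N\le CN^2$.

*(c) A bound on $E_N$.*

Let $D=(g^THg)\det\Gamma$. If the columns of $Z$ are an orthonormal basis for the space orthogonal to $g$, then

$$D=|g|^2\det(Z^T\Gamma Z).$$

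Thus, for a given $g$, the quantity $D$ increases with $\Gamma$. When $\phi=1$, (11) and (23) give $D_+=(\eta+\tau^2)D$. Since $\Gamma_+\succeq\Gamma_{\rm BFGS}$, it follows for every $\phi\in[0,1]$ that

$$\log\frac{D_+}{D}\ge\log\big((1+\eta)\tau^2\big)\ge\frac{\eta}{1+KM}-4KM\lambda .$$

On the other hand $D_N\le|g_N|^2T_N^{n-1}$, so $\log D_N\le C\log N$. Also $\sum_{k<N}\lambda_k\le C\log N$. Summation, followed by (25), therefore gives

$$E_N\le C\log N,\qquad T_N\le CN\log N. \tag{26}$$

*(d) Conclusion.*

Put $p_k=1/(k\log k)$. By (24) and (26), for large $k$,

$$\lambda_k\rho_k\ge\frac{p_k}{C(1+k\eta_k)}.$$

In the following sums $k$ runs from 3 to $N$, and $N$ is large. Summation by parts and (26) give $\sum\eta_k/\log k\le C\log\log N$. Since $\sum p_k\sim\log\log N$, it follows that $\sum p_k(1+k\eta_k)\le C\log\log N$. By the Cauchy–Schwarz inequality,

$$\sum\frac{p_k}{1+k\eta_k}\ge\frac{(\sum p_k)^2}{\sum p_k(1+k\eta_k)}\ge\frac{\log\log N}{C}.$$

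Hence $\sum\lambda_k\rho_k=\infty$, as required. ∎

The remaining results concern final rates. The hessian is called *Hölder continuous at $\hat x$* if $F$ is twice continuously differentiable near $\hat x$, and $\|G(x)-G(\hat x)\|=O(|x-\hat x|^\nu)$ for some $\nu>0$. The next lemma is essentially the argument of Byrd and Nocedal (1989), and is included for completeness.

**Lemma 4:** *Let the BFGS formula be used, let the hessian be Hölder continuous at $\hat x$ with exponent $\nu$, and suppose that $\sum f_k^{\nu/2}<\infty$. Then, in variables for which $G(\hat x)=I$,*

$$|g_{k+1}-(1-\lambda_k)g_k|\le\lambda_ke_k|g_k|,\qquad\text{where }\sum e_k^2<\infty. \tag{27}$$

**Proof:** Define $\rho$ and $h$ in the new variables. The relations (11) and $\rho\le h$ remain true. For large $k$, $\gamma=\bar G\delta$, where $\bar G$ is the mean hessian along the step. The numbers $\epsilon_k=\|\bar G-I\|$ are summable. When $\epsilon<1$, it follows that $|\gamma|^2/b\le1+\epsilon$ and $r\ge(1-\epsilon)h$.

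The function $\psi=\operatorname{tr}\Gamma-\log\det\Gamma$ is positive, and by (11)

$$\psi_+-\psi\le\epsilon-\log(1-\epsilon)-\Big(\frac1\rho-1+\log\rho\Big)-\log\frac h\rho .$$

The two subtracted terms involving $\rho$ are non-negative, so both are summable. Hence $\rho_k$ and $h_k$ tend to 1, and $\sum(1-\rho_k)^2$ and $\sum(h_k-\rho_k)$ are finite. Now

$$g_+-(1-\lambda)g=\lambda(g-Hg)+(\gamma-\delta),$$

where

$$|g-Hg|^2=\big((1-\rho)^2+\rho(h-\rho)\big)|g|^2,\qquad|\gamma-\delta|\le\lambda\epsilon\sqrt{h\rho}\,|g|.$$

This proves (27). ∎

**Theorem 5:** *Let (3) hold and let the BFGS formula be used.*

(i) *With the step lengths (7), $x_k\to\hat x$.*

*Suppose in addition that the hessian is Hölder continuous at $\hat x$.*

(ii) *With the step lengths (7), for all sufficiently large $N$,*

$$|x_N-\hat x|\le\exp\big(-\tfrac1{12}N(\log N)^{1/3}\big).$$

*In particular $|x_N-\hat x|^{1/N}\to0$.*

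(iii) *With a constant step length $\lambda\le1/(32K^3)$, the ratio $|g_{k+1}|/|g_k|$ tends to $1-\lambda$.*

**Proof:** Let $U_N$ be the number of indices $k<N$ for which $j(k)^2$ divides $k$. The indices with a given value of $j$ form an interval, so

$$\Big|U_N-\sum_{k<N}j(k)^{-2}\Big|\le j(N). \tag{28}$$

Apply Theorem 2 with $\beta_k=\min(1/j(k),\,1/(32K^3))$. Then $J_N\le U_N+O(1)$. Since $j(k)\to\infty$ and $j(N)\le(\log_2N)^{1/3}$, (28) shows that $J_N=o(\sum_{k<N}\beta_k)$. Moreover $\sum_{k<N}\beta_k\ge N/j(N)$ for large $N$. Hence (17) gives, for large $N$,

$$f_N\le\exp\Big(-\frac{N}{4Kj(N)}\Big).$$

This proves (i), and shows that Lemma 4 applies in case (ii).

Work now in the variables of Lemma 4. Choose $k_0$ so that $e_k\le1$ for $k\ge k_0$, and let $E=\sum e_k^2$. By (27), no later step increases $|g|$, and a unit step multiplies it by at most $e_k$. Let $U$ be the number of unit steps with $k_0\le k<N$. The inequality between the arithmetic and geometric means, used as in Rodomanov and Nesterov (2021), gives

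$$|g_N|\le(E/U)^{U/2}\,|g_{k_0}|.$$

For large $N$, (28) shows that $U\ge N/(2j(N)^2)$, and hence that $E/U\le N^{-1/2}$. Therefore

$$\log\frac{|g_N|}{|g_{k_0}|}\le-\frac{N\log N}{8j(N)^2}\le-\frac{(\log2)^{2/3}}{8}\,N(\log N)^{1/3}.$$

The coefficient exceeds $1/12$, and $|x_N-\hat x|$ is at most a constant multiple of $|g_N|$. This proves (ii).

In case (iii), Theorem 2(i) shows that Lemma 4 applies. Thus $g_{k+1}=(1-\lambda)g_k+o(|g_k|)$, which gives the stated limit in any norm. ∎
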